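# What Is the Gaussian Assumption Worth in Distributional Contextual Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits in which the learner holds a finite class $\mathcal M$ of reward distributions containing the truth. There are $A$ actions and $T$ rounds, the total variance is $\Lambda$, the Hellinger eluder dimension is $d$, and $L=\log|\mathcal M|$. Jia, Qian, Rakhlin and Wei (2024) proved regret $\tilde O(\sqrt{A\Lambda L}+dL)$ for Gaussian rewards and asked whether Gaussianity can be dropped. Their lower bound contains no factor of $L$. We determine the minimax regret in all five parameters, up to logarithmic factors.

- **General rewards.** If the rewards have a bounded $p$-th moment, $2\le p\le\infty$, then for every $\Lambda>0$ the minimax regret is
$$\min\Big\{T,\ \sqrt{ATL},\ \sqrt{d\Lambda L}+dL,\ \sqrt{A\Lambda L}+(dL)^{1-2/p}(ATL)^{1/p}\Big\}.$$
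So their bound survives for bounded and sub-Gaussian noise, but fails under every fixed finite moment.
- **Gaussian rewards.** With variances at least inverse polynomial in $T$, the rate is the case $p=\infty$ with $L$ replaced by $\min\{L,d\}$.

In particular, the additive term $dL$ is necessary at arbitrarily small positive variance, although zero variance permits regret $O(d)$.

## 1 Introduction

A contextual bandit learner repeatedly sees a context, takes an action, and observes the reward of that action. Second-order regret bounds replace the horizon $T$ by the total reward variance $\Lambda$, at the price of an additive term. When the noise is small, this additive term is the whole bound.

For linear rewards in dimension $d$, the additive term is $\tilde O(d)$ (Zhao et al., 2023). For a general class of bounded reward distributions, Wang et al. (2024) obtained $\tilde O(\sqrt{d\Lambda L}+dL)$. Jia et al. (2024, Theorem 6.1) changed the leading term to $\sqrt{A\Lambda L}$ when the rewards are Gaussian and $\Lambda$ counts the noisiest action in each round. For $A\le d\le\sqrt{AT}$, their lower bound is $\Omega(\sqrt{A\Lambda}+d)$. They ask whether the Gaussian assumption can be weakened to sub-Gaussian or bounded noise, or removed altogether.

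Two improvements look plausible. One is to reduce $dL$ to $d$, as Li and Gu (2025) did for classes of mean functions with revealed sub-Gaussian parameters. The other is to assume only a few finite moments, since the bound mentions only the variance.

We show that both are impossible, and identify the improvements that remain. The product $dL$ is needed with two actions and any positive variance. Light tails can replace Gaussianity at no cost, whereas a $p$-th moment raises the additive term to $(dL)^{1-2/p}(ATL)^{1/p}$. Gaussianity does give one further improvement: it caps $L$ at about $d$.

The lower bounds start from a search problem of large eluder dimension. We attach to each informative reward a faint random *tag* that depends on the whole model. Every informative observation then separates every pair of models a little, which makes the eluder dimension small. We also put an independent key into the model. The tags say almost nothing about the best action until the learner has collected enough of them to recover the key.

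Appendix A discusses further related work and the origins of our tools.

## 2 Preliminaries

A model $M$ assigns to each *point* $z=(x,a)\in\mathcal X\times[A]$ a reward law $M(z)$, with mean $f_M(z)$ and variance $\sigma_M^2(z)$. The learner knows a finite class $\mathcal M$ containing the true model $M^\star$. We write $f^\star=f_{M^\star}$.

In round $t$, an adaptive adversary chooses $x_t$. The learner chooses $a_t$ and observes $r_t\sim M^\star(z_t)$, where $z_t=(x_t,a_t)$. Define
$$R_T=\sum_{t=1}^T\Big(\max_af^\star(x_t,a)-f^\star(z_t)\Big),\qquad \Lambda_\infty=\sum_{t=1}^T\max_a\sigma^2_{M^\star}(x_t,a),\qquad \Lambda_\circ=\sum_{t=1}^T\sigma^2_{M^\star}(z_t).$$
Unless stated otherwise, $\Lambda_\infty\le\Lambda$ almost surely. The squared Hellinger distance is $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

**Definition 2.1 (Hellinger eluder dimension; Jia et al., 2024).** A sequence $(z_i,M_i,M_i')_{i\le j}$ is an *eluder sequence at level* $\alpha_0$ if, for every $i$,
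$$\sum_{i'<i}H^2\big(M_i(z_{i'}),M_i'(z_{i'})\big)\le\alpha_0^2<H^2\big(M_i(z_i),M_i'(z_i)\big).$$
The largest length of such a sequence over all $\alpha_0\ge\alpha$ is denoted $d^{\mathsf H}(\alpha)$.

We consider two assumptions on the rewards.

**Assumption 2.1 (Bounded moment).** For a given $p\in[2,\infty]$, every law $M(z)$ satisfies $\|r\|_{L^p}\le1$.

**Assumption 2.2 (Gaussian rewards).** Every law $M(z)$ is Gaussian, with mean in $[0,1]$ and standard deviation in $[T^{-2},1]$.

Let $\mathfrak R_p$ be the largest minimax expected regret over classes that satisfy Assumption 2.1, $\log|\mathcal M|\le L$ and $d^{\mathsf H}(1/\sqrt T)\le d$. Define $\mathfrak R_{\mathrm G}$ in the same way using Assumption 2.2.

Put $\iota=\log(AT)$. Throughout, we assume
$$A\ge2,\qquad d\ge8,\qquad T\ge C_0,\qquad L\ge C_0\iota,\qquad 0<\Lambda\le T,$$
where $C_0$ is a large absolute constant. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and tildes hide powers of $\iota$.

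## 3 Results Overview

Define
$$G_p=(dL)^{1-2/p}(ATL)^{1/p},\qquad \Phi_p(L)=\min\big\{T,\ \sqrt{ATL},\ \sqrt{d\Lambda L}+dL,\ \sqrt{A\Lambda L}+G_p\big\}.$$

### 3.1 Rewards with a Bounded Moment (Section 4)

We prove that, uniformly in $p\in[2,\infty]$,
$$\Phi_p(L)/\sqrt\iota\ \lesssim\ \mathfrak R_p\ \lesssim\ \iota\,\Phi_p(L).\tag{1}$$
Suppose $A\le d$ and $dL\le\sqrt{ATL}$. Then the rate has four regimes:
$$\Phi_p(L)\asymp\begin{cases}dL,&0<\Lambda\le dL,\\ \sqrt{d\Lambda L},&dL\le\Lambda\le G_p^2/(dL),\\ G_p,&G_p^2/(dL)\le\Lambda\le G_p^2/(AL),\\ \sqrt{A\Lambda L},&G_p^2/(AL)\le\Lambda\le T.\end{cases}$$
For $p=\infty$, the first three regimes merge. For $p=2$, having few actions helps only through the variance-free bound $\sqrt{ATL}$.

### 3.2 Gaussian Rewards (Section 5)

Let $L_*=\min\{L,d\}$. For $d\ge C_0\iota$ and $\Lambda\ge T^{-3}$, we prove
$$\mathfrak R_{\mathrm G}=\tilde\Theta\big(\Phi_\infty(L_*)\big).\tag{2}$$
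Thus $A$ and $L$ can each be capped at $d$ in Theorem 6.1 of Jia et al. Apart from the variance-free bounds, no further polynomial improvement is possible.

**Table 1.** Rates for $A\le d$, without logarithmic factors or variance-free bounds.

| Rewards | Previously known | Minimax regret |
|---|---|---|
| Gaussian | between $\sqrt{A\Lambda}+d$ and $\sqrt{A\Lambda L}+dL$ | $\sqrt{A\Lambda L_*}+dL_*$ |
| Bounded or sub-Gaussian | at most $\sqrt{d\Lambda L}+dL$ if bounded | $\sqrt{A\Lambda L}+dL$ |
| Bounded $p$-th moment | | $\min\{\sqrt{d\Lambda L}+dL,\ \sqrt{A\Lambda L}+G_p\}$ |
| Bounded, with only $\Lambda_\circ\le\Lambda$ | at most $\sqrt{d\Lambda L}+dL$ | $\sqrt{d\Lambda L}+dL$ |

### 3.3 Comparison with Li and Gu (2025)

Li and Gu obtain regret $O(\sqrt{(1+\Lambda)\,\mathrm{dc}\,L}+\mathrm{dc})$ when the sub-Gaussian parameters are revealed. Their coefficient $\mathrm{dc}$ is bounded by a generalized eluder dimension of the *means*. Our Gaussian instances have one known variance, and they show that $\mathrm{dc}$ cannot be replaced by $d^{\mathsf H}$ in that result. Hellinger distance saturates at one, so a large gap between means counts little more than a gap of one standard deviation.

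## 4 Rewards with a Bounded Moment

### 4.1 Lower Bound

**Theorem 4.1 (Main lower bound).** For every $p\in[2,\infty]$, there are a class satisfying Assumption 2.1 and a fixed context sequence such that:

- $\log|\mathcal M|\le L$ and $d^{\mathsf H}(0)\le d$;
- every model has nonnegative rewards, means in $[0,1]$, and $\Lambda_\infty\le\Lambda$;
- every learner has $\mathbb ER_T\gtrsim\Phi_p(L)/\sqrt\iota$ on some model.

**Proof sketch.** Appendix C contains the full proof. We hide about $L/\iota$ good choices among $N$ candidates. The good and bad laws are at squared Hellinger distance at most $\delta$, so the search needs about $N/\delta$ pulls.

Each pull also returns a noisy parity of the model's index, with squared bias about $\delta/d$. This reduces the eluder dimension to $d$. A key of about $N/d$ bits makes all the parities seen during the search look uniform, so we can afford $N\asymp dL$.

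Three pairs of laws give the theorem. Two point masses give $dL$. Two nearly fair coins give $\sqrt{\min\{A,d\}\Lambda L}$. A point mass and a law with a rare large reward give $\min\{\sqrt{d\Lambda L},G_p\}$. In this last instance only the good choices spend the variance budget, but the learner must test the bad ones too. ∎

The theorem has three consequences.

1. **The regret is discontinuous at $\Lambda=0$.** At zero variance, keep the models that have been deterministic on all contexts so far and agree with all observations. Play an action on which two of them disagree, if there is one, and otherwise play greedily. The disagreement rounds form an eluder sequence, so the regret is at most $2d$. Any $\Lambda>0$ raises it to order $dL$ for long horizons.
2. **No fixed finite moment suffices.** Suppose $dL\le\sqrt{ATL}$, and take $\Lambda=G_p^2/(dL)$. Then $\sqrt{A\Lambda L}=G_p\sqrt{A/d}$. If $d/A$ exceeds a suitable power of $\iota$, any guarantee $\tilde O(\sqrt{A\Lambda L})+g$, with $g$ independent of $\Lambda$, must have $g=\tilde\Omega(G_p)$. For $A=2$, $p=4$ and logarithmic $L$, this is $\tilde\Omega(\sqrt d\,T^{1/4})$.
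3. **The Hellinger eluder dimension alone does not control regret.** With two actions, bounded rewards, $d=8$ and $L=T\iota$, the construction gives linear regret for every $\Lambda>0$.

The construction also matches the bound of Wang et al. (2024), in the form stated by Jia et al. It supplies both factors of $L$ that are absent from Theorem 6.3 of the latter.

**Theorem 4.2.** Suppose only $\Lambda_\circ\le\Lambda$ is required. There is a class with rewards in $[0,1]$, $\log|\mathcal M|\le L$ and $d^{\mathsf H}(0)\le d$ whose minimax regret is $\gtrsim\min\{T,\sqrt{ATL},\sqrt{d\Lambda L}+dL\}/\sqrt\iota$.

### 4.2 Upper Bound

Two Gaussians with $H^2\le1/2$ have comparable variances, and the algorithm of Jia et al. relies on this. For other laws, a rare event can change the variance by any factor. We replace their threshold test by random probing. The algorithm has three elements.

**1. Estimating the reward law.** A *$\beta$-estimator*, for $\beta\ge1$, outputs laws $\hat M_t(x_t,a)$ before each action and guarantees
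$$\mathbb P\Big(\sum_{t\le T}e_t>\beta\Big)\le\frac2T,\qquad e_t=H^2\big(M^\star(z_t),\hat M_t(z_t)\big).$$
The Bayes mixture with a uniform prior is an $L$-estimator (Lemma B.3). Put
$$\mathcal M_t=\Big\{M\in\mathcal M:\sum_{\tau<t}H^2\big(M(z_\tau),\hat M_\tau(z_\tau)\big)\le\beta\Big\}.$$

**2. Bounding the variance.** Let $\mathcal A_t$ be the set of actions that are optimal at $x_t$ for some model in $\mathcal M_t$. Define
$$h_t(a)=\max_{M,M'\in\mathcal M_t}H^2\big(M(x_t,a),M'(x_t,a)\big),\quad h_t=\max_{a\in\mathcal A_t}h_t(a),\quad s_t^2=\min_{M\in\mathcal M_t}\max_a\sigma_M^2(x_t,a).$$
While $M^\star\in\mathcal M_t$, the values $s_t^2$ sum to at most $\Lambda$, and the true variances on $\mathcal A_t$ are $O(s_t^2+h_t^{1-2/p})$.

**3. Probing.** To *probe* is to play an action of $\mathcal A_t$ that maximizes $h_t(a)$. Probes shrink the uncertain part of the variance bound. In the other rounds we use inverse gap weighting (Lemma B.2).

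> **Algorithm 1** (for $A\le d$)
>
> Set $D=4d\beta\log(eT)$, $\delta=D^2/(AT\beta)$ and $B=\delta^{-1/p}$. In round $t$, play arbitrarily if $\mathcal M_t$ is empty. Otherwise:
>
> 1. Set $v_t=s_t^2+B^2(h_t+\delta)$ and $\gamma_t=\sqrt{A\big(TB^2\delta+\sum_{\tau\le t}s_\tau^2\big)/\beta}$.
> 2. For each $a\in\mathcal A_t$, let $\hat y_t(a)$ be the mean of a law in $\{M(x_t,a):M\in\mathcal M_t\}$ closest to $\hat M_t(x_t,a)$ in Hellinger distance.
> 3. With probability $q_t=AB/\gamma_t$, probe. Otherwise apply inverse gap weighting on $\mathcal A_t$, with predictions $\hat y_t$ and parameter $\gamma_t/v_t$.

**Theorem 4.3.** Under Assumption 2.1, given a $\beta$-estimator, the following expected regrets are achievable, where $D=4d\beta\log(eT)$:

- (a) $O\big(\sqrt{A\Lambda\beta}+D^{1-2/p}(AT\beta)^{1/p}\big)$, by Algorithm 1, if $A\le d$;
- (b) $O\big(\sqrt{D\Lambda}+D^{1-1/p}T^{1/p}\big)$, by always probing;
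- (c) $O(\sqrt{D\Lambda}+D)$;
- (d) $O(\sqrt{AT\beta})$.

Only (c) requires knowledge of $\Lambda$.

Taking $\beta=L$ and using $R_T\le2T$ gives the upper bound in (1). We also obtain a positive answer for the two noise classes named by Jia et al.

**Corollary 4.4.** Suppose all reward laws satisfy $\|r\|_{L^p}\le Cp$ for every $p\ge2$, with $C$ an absolute constant. This covers bounded means with bounded, sub-Gaussian or sub-exponential noise of unit scale. Given a $\beta$-estimator, and without knowing $\Lambda$, one can achieve
$$\mathbb ER_T=\tilde O\big(\sqrt{\min\{A,d\}\Lambda\beta}+d\beta\big).$$

Both results are proved in Appendix D.

## 5 Gaussian Rewards

**Regret lower bound.** The tags of Section 4 use exponentially many equidistant laws at a single point. The Gaussian family has no such configuration. Instead, we spread a random code over the points. This works as long as $L\lesssim d$.

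**Theorem 5.1.** Let $d\ge C_0\iota$. There is a Gaussian class with means in $[0,1]$, common variance $\Lambda/T$, $\log|\mathcal M|\le L$ and $d^{\mathsf H}(0)\le d$ whose minimax regret, on a fixed context sequence, is $\gtrsim\Phi_\infty(L_*)/\iota$.

**Regret upper bound.** Larger Gaussian classes are no harder. Along the played sequence, the true model is described accurately by its approximate parameters at $d$ points.

**Theorem 5.2.** Under Assumption 2.2, there is an $O(d\log T)$-estimator, whatever the size of $\mathcal M$. Consequently, $\mathfrak R_{\mathrm G}=\tilde O(\Phi_\infty(L_*))$.

Together these theorems give (2). They are proved in Appendix E. For example, when $\Lambda=1$ and $T$ is a large enough polynomial in $d$, the worst Gaussian class has regret $\tilde\Theta(d^2)$.

## 6 Open Questions

**Intermediate families of laws.** Gaussian rewards cap $L$ at $d$, while arbitrary bounded rewards allow no cap. For a regular family with $k$ parameters, the proof of Theorem 5.2 suggests a cap of $kd$. For which families is this tight?

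**The variance floor.** Theorem 5.2 discretizes the Gaussian parameters, and so uses the lower bound on standard deviations in Assumption 2.2. We do not know whether a comparable bound free of $|\mathcal M|$ holds without it.

# Appendices

## A Related Work

**Variance-dependent bounds.** Pacchiano (2024) and Ye et al. (2025) study classes of mean functions, the latter with heavy tails. He and Gu (2025) prove $\tilde\Omega(d\sqrt\Lambda)$ for linear contextual bandits with large action sets and $\Lambda\gtrsim d^2$. There the entropy is tied to the dimension. To our knowledge, Theorems 6.2 and 6.3 of Jia et al. are the closest lower bounds for model classes.

**Origins of the constructions.** Our search game extends Lemma C.2 of Jia et al., who credit Wei et al. (2020). Independent blocks are the usual way to obtain a factor of $L$ (Agarwal et al., 2012). Rare large rewards and truncation are standard for heavy tails (Bubeck et al., 2013). Writing information into the low-order digits of a reward is folklore. Our tags are noisy parities (Blum et al., 1993), although we use no computational assumption. Hiding a message behind extra randomness is the idea of Wyner (1975), and Appendix E uses a form of high-probability soft covering (Cuff, 2016).

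**Origins of the algorithms.** The confidence sets and the restriction to $\mathcal A_t$ follow Jia et al. Lemma B.1 extends inequalities of Wang et al. to unbounded rewards. Lemma B.3 is standard (see Foster et al., 2021), and Lemma B.4 is the argument of Russo and Van Roy (2013). Experts indexed by short lists of corrections appear in Ben-David et al. (2009) and, for linear bandits, in Jin (2026).

## B Technical Tools

**Lemma B.1.** Suppose $\|r\|_{L^p}\le1$ under both $P$ and $Q$, and let $H=H(P,Q)$. Their means and variances satisfy
$$|\mu_P-\mu_Q|\le3\sigma_QH+4H^{2-2/p},\qquad \sigma_P^2\le2\sigma_Q^2+16H^{2-4/p}.$$

**Proof.** The measure $d\nu=(\sqrt{dP}-\sqrt{dQ})^2$ has mass $2H^2$ and is dominated by $P+Q$. Also $\|r-\mu_Q\|_{L^p}\le2$ under both laws. Hölder's inequality gives
$$\int|r-\mu_Q|^j\,d\nu\le2^{j+1}H^{2-2j/p},\qquad j=1,2.$$
For the first claim, integrate $r-\mu_Q$ against
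$$dP-dQ=2\sqrt{dQ}\,(\sqrt{dP}-\sqrt{dQ})+d\nu.$$
By Cauchy–Schwarz, the first term contributes at most $2\sqrt2\,\sigma_QH$. For the second claim, integrate $(r-\mu_Q)^2$ against $dP\le2\,dQ+2\,d\nu$. ∎

**Lemma B.2 (Inverse gap weighting; Abe and Long, 1999; Foster and Rakhlin, 2020, Lemma 3).** Let $\hat y\in\mathbb R^K$, let $a^+$ maximize $\hat y$, and let $\lambda>0$. Put $\pi(a)=1/\big(K+\lambda(\hat y(a^+)-\hat y(a))\big)$ for $a\ne a^+$, and put the remaining mass on $a^+$. For every $f\in\mathbb R^K$,
$$\mathbb E_{a\sim\pi}\big[\max f-f(a)\big]\le\frac{2K}\lambda+\frac\lambda4\,\mathbb E_{a\sim\pi}\big(\hat y(a)-f(a)\big)^2.$$

**Lemma B.3.** Let $m_t^\star$ and $\hat m_t$ be densities of $M^\star(z_t)$ and $\hat M_t(z_t)$. With probability at least $1-1/T$,
$$\sum_te_t\le\log T+\frac12\log\prod_t\frac{m_t^\star(r_t)}{\hat m_t(r_t)}.$$
In particular, the uniform Bayes mixture over $\mathcal M$ is an $L$-estimator.

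**Proof.** The conditional mean of $\sqrt{\hat m_t(r_t)/m_t^\star(r_t)}$ is $1-e_t\le\exp(-e_t)$. Hence $\prod_t\exp(e_t)\sqrt{\hat m_t(r_t)/m_t^\star(r_t)}$ has mean at most one, and Markov's inequality applies. For the Bayes mixture, $\prod_t\hat m_t(r_t)\ge e^{-L}\prod_tm_t^\star(r_t)$, and $\log T+L/2\le L$. ∎

**Lemma B.4.** Set $h_t(a)=0$ when $\mathcal M_t$ is empty. On every history, $\sum_th_t(a_t)\le D$.

**Proof.** By the triangle inequality, any two models in $\mathcal M_t$ have total squared distance at most $4\beta$ on $z_1,\dots,z_{t-1}$.

Fix $u\ge1/T$, and process in order the rounds with $h_t(a_t)>u$. For each, take a pair attaining $h_t(a_t)$. Place the round in the first bin on whose points this pair has total squared distance at most $u$, opening a new bin if necessary. At most $4\beta/u+1$ bins are used. Each bin is an eluder sequence at level $\sqrt u$, so it has at most $d$ elements. Therefore
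$$\sum_th_t(a_t)\le1+\int_{1/T}^1d\Big(\frac{4\beta}u+1\Big)du\le D.\qquad∎$$

## C Omitted Proofs in Section 4.1

### C.1 The search game

Take a power of two $N\ge4$ and a number $\delta\in(0,1]$ such that
$$\frac{8N}\delta\max\Big\{1,\frac{N\iota}{AL}\Big\}\le T.\tag{3}$$
Take laws $P_0,P_1$ with means $\mu$ and $\mu+\epsilon$, where $\epsilon>0$ and $H^2(P_0,P_1)\le\delta$. Define:

- $\ell$, the largest power of two at most $\min\{N/4,L/(2\iota)\}$, and $S=N/\ell\ge4$;
- $K$, the largest power of two at most $\min\{A-1,S\}$;
- $k=\lceil1/(32\delta)\rceil$ and $m=Sk$, so that $1/32\le k\delta\le1$.

The context is $x_t=t$. The first rounds form $\ell$ blocks, each consisting of $S/K$ stages of $m$ rounds. In these rounds, actions $1,\dots,K$ are *risky*. Every other point is *safe* and has a fixed law of mean $\mu+\epsilon/2$.

A *cell* is a pair of a stage and a risky action, so each block has $S$ cells. In block $i$, one cell $\theta_i$ is *good* and has law $P_1$. The other cells have law $P_0$.

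There are $S^\ell\le e^{L/2}$ choices of $\theta$. Either $S=4$ or $S\le4N\iota/L$, and either $K=S$ or $K\ge A/2$. So the blocks occupy $NkS/K$ rounds, which is at most the left side of (3).

Put $R_0=\epsilon Nk/16$ and $n=2Nk$.

**Lemma C.1.** For uniform $\theta$, every learner has $\mathbb E\min\{R_T,R_0\}\ge R_0/4$. Moreover, $\min\{R_T,R_0\}$ is determined by $\theta$ and the history stopped at the $n$-th risky pull.

**Proof.** Pulling a bad cell costs at least $\epsilon/2$. So does missing the good cell in a round of its stage.

Fix a block and condition on the history before it. Let $E_j$ be the event that the block has at least $m/4$ risky pulls, and that more than half of the first $m/4$ go to cell $j$. These events are disjoint. Suppose $j$ is good and the block costs less than $\epsilon m/16$. Then there are fewer than $m/8$ bad pulls and more than $7m/8$ good pulls, so $E_j$ occurs.

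Let $\mathbb P_j$ be the law of the block when $j$ is good, and $\mathbb P_0$ its law when no cell is good. Let $n_j$ count the pulls of $j$ among the first $m/4$ risky pulls. The first $k-1$ samples from cell $j$ under the two laws can be coupled to agree, except with probability
$$\mathrm{TV}\big(P_0^{\otimes(k-1)},P_1^{\otimes(k-1)}\big)\le\sqrt{2(k-1)\delta}\le\tfrac14.$$
Share all other randomness. If these samples agree and $n_j<k$ in the run under $\mathbb P_0$, the two runs agree on $E_j$. Hence
$$\mathbb P_j(E_j)\le\mathbb P_0(E_j)+\frac{\mathbb E_0n_j}k+\frac14.$$
The average over $j$ is at most $1/S+m/(4Sk)+1/4\le3/4$. Thus each block costs at least $\epsilon m/16=R_0/\ell$ with probability at least $1/4$. This proves the first claim.

At most $\ell m=Nk$ pulls are good. After $n$ risky pulls, the regret is therefore at least $Nk\epsilon/2\ge R_0$. This proves the second claim. ∎

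### C.2 Adding tags

**Lemma C.2.** Suppose also that $N\le dL/100$, that safe rewards are deterministic, and that $P_0,P_1$ are supported on a common two-point set. For every sufficiently small $\zeta>0$, there is a class such that:

- each model is a search game with independent centered noise, of magnitude at most $\zeta$, added to the risky rewards;
- $\log|\mathcal M|\le L$ and $d^{\mathsf H}(0)\le d$;
- every learner has expected regret at least $\epsilon N/(4096\,\delta)$ under the uniform prior.

**Proof.** Write $\theta$ as a bit string. Append a key $\kappa$ of $b=\lceil24N/d\rceil+4$ bits, and index the models by $w=(\theta,\kappa)$. Then $\log|\mathcal M|\le L/2+b\log2\le L$.

Put $\rho^2=8\delta/d\le1$. A tag is a pair $(u,y)$, where $u$ is a bit string as long as $w$ and $y\in\{\pm1\}$. Under model $w$, its law $Q_w$ has density
$$1+\rho\,y\,(-1)^{\langle u,w\rangle}$$
with respect to the uniform law $U$.

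Fix an injection $\varphi$ from tags to $(0,1]$. A risky pull returns $X+\zeta\varsigma\varphi(u,y)$. Here $X$ is the reward of the search game, $\varsigma$ is a uniform sign, and $(u,y)\sim Q_w$, all drawn afresh and independently. For small $\zeta$, this number determines $(X,\varsigma,u,y)$.

*Eluder dimension.* If $w\ne w'$, their parities differ for exactly half of the strings $u$. Therefore
$$H^2(Q_w,Q_{w'})=\tau:=\frac{1-\sqrt{1-\rho^2}}2\ge\frac{2\delta}d.$$
The affinity $1-H^2$ multiplies over independent components. So at every risky point, two distinct models have squared distance in $[\tau,\tau+\delta]$. Safe points cannot occur in an eluder sequence. For a sequence of length $j$, the last pair gives
$$(j-1)\tau\le\alpha_0^2<\tau+\delta.$$
Hence $j<2+d/2\le d$.

*Regret.* Draw the first $n$ tags in advance. Given $\theta$, their law is $\bar Q=2^{-b}\sum_\kappa Q_{(\theta,\kappa)}^{\otimes n}$. The densities of $Q_w$ and $Q_{w'}$ have inner product $1+\rho^2\mathbb 1\{w=w'\}$ in $L^2(U)$. Since $n\rho^2\le16N/d$,
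$$\chi^2\big(\bar Q\,\|\,U^{\otimes n}\big)=2^{-b}\big((1+\rho^2)^n-1\big)\le2^{-b}e^{16N/d}\le\tfrac1{16}.$$
Thus $\mathrm{TV}(\bar Q,U^{\otimes n})\le1/8$. A learner in the original game can generate uniform tags itself. Both parts of Lemma C.1 now give
$$\mathbb ER_T\ge\frac{R_0}4-\frac{R_0}8\ge\frac{\epsilon N}{4096\,\delta}.\qquad∎$$

### C.3 Proof of Theorem 4.1

We apply Lemma C.2 three times. In each case take $\zeta\le1/4$ with $T\zeta^2\le\Lambda/2$, so that the tags use at most half of the variance budget.

**Case 1: point masses.** Let $P_0,P_1$ be the point masses at $1/4$ and $3/4$, and let $\delta=1$. Let $N_1$ be the largest power of two at most
$$\min\big\{dL/100,\ T/8,\ \sqrt{ATL/(8\iota)}\big\}.$$
Then $N_1\ge4$, condition (3) holds for $N=N_1$, and the regret is $\gtrsim N_1$.

If the second or third entry attains the minimum, the theorem follows. Otherwise $N_1\asymp dL$. This also proves the theorem when $\Lambda\le dL$. Assume from now on that $N_1\asymp dL$ and $\Lambda>dL$.

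**Case 2: coins.** Let $N$ be the largest power of two at most $\min\{dL/100,AL/\iota\}$, and let $\delta=8N/\Lambda\le1$. The left side of (3) equals $\Lambda\le T$.

Let $P_0,P_1$ be supported on $\{1/4,3/4\}$, giving $3/4$ the probabilities $(1-\sqrt\delta)/2$ and $(1+\sqrt\delta)/2$. Then $H^2(P_0,P_1)=1-\sqrt{1-\delta}\le\delta$ and $\epsilon=\sqrt\delta/2$. We have $\Lambda_\infty\le\Lambda/16+\Lambda/2$, and the regret is
$$\gtrsim\sqrt{N\Lambda}\gtrsim\sqrt{\min\{A,d\}\Lambda L/\iota}.$$
If $A\ge d$, Cases 1 and 2 prove the theorem.

**Case 3: rare large rewards.** Suppose $A<d$. Take $N=N_1$, and choose $\delta\le1$ to make (3) an equality. Since $N\iota/(AL)\gtrsim1$, we have $\delta\lesssim(dL)^2\iota/(ATL)$. Set
$$B=\tfrac12\min\big\{\delta^{-1/p},\sqrt{\Lambda/N}\big\}.$$
Let $P_0$ be the point mass at $1/4$. Let $P_1$ equal $1/4+B$ with probability $\delta$, and $1/4$ otherwise. Then $H^2(P_0,P_1)=1-\sqrt{1-\delta}\le\delta$ and $\epsilon=\delta B$. Every reward has $L^p$ norm at most $1/4+B\delta^{1/p}+\zeta\le1$.

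Apart from the tags, variance occurs only in the $Nk$ rounds whose stage contains a good cell. So $\Lambda_\infty\le Nk\delta B^2+\Lambda/2\le\Lambda$. The regret is
$$\gtrsim NB\gtrsim\min\big\{G_p/\sqrt\iota,\ \sqrt{d\Lambda L}\big\}.$$

Finally, for $A<d$,
$$\Phi_p(L)\le dL+\sqrt{A\Lambda L}+\min\{G_p,\sqrt{d\Lambda L}\}.$$
One of the three classes therefore has the claimed regret. ∎

### C.4 Proof of Theorem 4.2

If $\Lambda\le dL$, use Case 1. Otherwise use the coins of Case 2, with $N$ the largest power of two at most $\min\{dL/100,ATL/(\iota\Lambda)\}$ and $\delta=8N/\Lambda$. Condition (3) holds.

After the $n$-th risky pull, the adversary switches to a context in which all actions are safe. This leaves $\min\{R_T,R_0\}$ unchanged and ensures $\Lambda_\circ\le n/16+\Lambda/2\le\Lambda$. The regret is
$$\gtrsim\sqrt{N\Lambda}\gtrsim\min\big\{\sqrt{d\Lambda L},\sqrt{ATL/\iota}\big\}.\qquad∎$$

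## D Omitted Proofs in Section 4.2

**Proof of Theorem 4.3.** Rounds with $M^\star\notin\mathcal M_t$ contribute at most $2T\cdot2/T=4$ in expectation. In (a)–(c), all sums run over the remaining rounds, which form an initial segment.

In such a round, $\mathcal A_t$ contains the optimal action. Any $a\in\mathcal A_t$ is optimal for some $M\in\mathcal M_t$. Comparing $f_M$ with $f^\star$ at these two actions shows that the regret of $a$ is at most
$$2\max_{M\in\mathcal M_t}\max_{a'\in\mathcal A_t}|f_M(x_t,a')-f^\star(x_t,a')|.\tag{4}$$

*(a)* We have $\gamma_t\ge BD/\beta\ge AB$, so $q_t\le1$. Also $h_t^{1-2/p}\le B^2(h_t+\delta)\le v_t$.

Apply the variance bound of Lemma B.1, taking $Q$ from the model that attains $s_t$. It gives $\sigma_{M^\star}^2(x_t,a)\le16v_t$ for $a\in\mathcal A_t$. Now apply the mean bound with $Q=M^\star(x_t,a)$. For $M\in\mathcal M_t$ and $a\in\mathcal A_t$,
$$|f_M(x_t,a)-f^\star(x_t,a)|\le16\sqrt{v_t}\;H\big(M(x_t,a),M^\star(x_t,a)\big).\tag{5}$$
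Since $\sqrt{h_t}\le\sqrt{v_t}/B$, inequalities (4) and (5) bound the cost of a probe by $32v_t/B$.

The law chosen in step 2 is at most twice as far from the truth as $\hat M_t(x_t,a)$ is. So (5) gives
$$\big(\hat y_t(a)-f^\star(x_t,a)\big)^2\le1024\,v_t\,H^2\big(M^\star(x_t,a),\hat M_t(x_t,a)\big).$$
Let $\mathbb E_t$ denote expectation given the past and $x_t$. By Lemma B.2, the conditional regret of the round is at most
$$\frac{34Av_t}{\gamma_t}+256\gamma_t\mathbb E_te_t=\frac{34A(s_t^2+B^2\delta)}{\gamma_t}+34Bq_th_t+256\gamma_t\mathbb E_te_t.$$

Put $V=\Lambda+TB^2\delta$. We sum the three terms separately.

- Since $\sum_ts_t^2\le\Lambda$, the inequality $\sum_tu_t/\sqrt{u_1+\dots+u_t}\le2\sqrt{\sum_tu_t}$ bounds the first sum by $68\sqrt{A\beta V}$.
- Since $q_th_t\le\mathbb E_th_t(a_t)$, Lemma B.4 bounds the expectation of the second sum by $34BD$.
- The definition of $\mathcal M_t$ gives $\sum_te_t\le\beta+1$ over these rounds. Also $\gamma_t\le\sqrt{AV/\beta}$. So the third sum has expectation $O(\sqrt{A\beta V})$.

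Finally, $\sqrt{A\beta V}\le\sqrt{A\beta\Lambda}+BD$ and $BD=D^{1-2/p}(AT\beta)^{1/p}$.

*(b)* Put $\sigma_t=\max_a\sigma_{M^\star}(x_t,a)$. By (4) and Lemma B.1, a probe costs at most $6\sigma_t\sqrt{h_t}+8h_t^{1-1/p}$. When every round is a probe, $\sum_th_t\le D$. Cauchy–Schwarz and Hölder's inequality finish the proof.

*(c)* Put $B'=1+\sqrt{\Lambda/D}$. Always probe, but define $\mathcal A_t$ using the means of the rewards clipped to $[-B',B']$. Keep the original definitions of $\mathcal M_t$ and $h_t(a)$.

Clipping increases neither variance nor Hellinger distance. Apply Lemma B.1, with $p=\infty$, to the clipped rewards divided by $B'$. The regret of a probe in clipped means is then at most $6\sigma_t\sqrt{h_t}+8B'h_t$. Clipping moves each true mean by at most
$$\mathbb E\big(|r-f^\star|-(B'-1)\big)_+\le\frac{\sigma_t^2}{B'-1}.$$
The total regret is $O\big(\sqrt{D\Lambda}+B'D+\Lambda/(B'-1)\big)=O(\sqrt{D\Lambda}+D)$.

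*(d)* Never probe. Use all actions, and compute $\hat y_t$ from the whole class $\mathcal M$. Lemma B.1 gives $|\hat y_t(a)-f^\star(x_t,a)|\le14H(M^\star(x_t,a),\hat M_t(x_t,a))$. Also $\mathbb E\sum_{t\le T}e_t\le\beta+2$. Apply Lemma B.2 with $\lambda=\sqrt{AT/\beta}$. ∎

**Proof of Corollary 4.4.** Take $p=\iota$ and divide the rewards by $Cp$. Hellinger distances do not change, and $(AT)^{1/p}=e$. Apply (a) if $A\le d$ and (b) otherwise, and then undo the scaling. ∎

## E Omitted Proofs in Section 5

### E.1 Proof of Theorem 5.1

Put $L'=\min\{L,d/200\}$ and $\sigma^2=\Lambda/T$. Use the search game with $L'$ in place of $L$, with $\mu=1/4$, and with $N\le c\,dL'/\iota$ for a small absolute constant $c$. We allow two choices of parameters:
$$\text{(i)}\ \ \delta=1,\ \epsilon=1/2;\qquad\qquad\text{(ii)}\ \ \epsilon=\sigma\sqrt\delta/2.$$
Let $g_\theta$ be the mean function of the game. Set $\eta=10\sigma\sqrt{\delta/d}$. Since $d\ge C_0$, we have $\eta\le\min\{\sigma,\epsilon/12\}$.

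There are $W=\lfloor e^{L'/2}\rfloor$ keys. For each index $w=(\theta,\kappa)$ and each risky point $z$, draw an independent uniform sign $c_w(z)$. Define
$$M_w(z)=\mathcal N\big(g_\theta(z)+\eta c_w(z),\ \sigma^2\big),$$
omitting the sign term at safe points. There are at most $e^{L'}$ indices. We show that a single choice of signs gives both a small eluder dimension and a large regret.

**Eluder dimension.** A mean difference $u$ gives squared distance $\psi(u)=1-e^{-u^2/(8\sigma^2)}$. We have
$$\psi(2\eta)\ge25\delta/d,\qquad \psi(\epsilon+2\eta)\le\delta,\qquad \psi(\epsilon+2\eta)<2\psi(\epsilon-2\eta).\tag{6}$$
The last inequality holds because $\psi$ is concave in $u^2$ and $(7/5)^2<2$.

Let $j=\lfloor d/4\rfloor\ge d/5$, and suppose there is an eluder sequence of length $4j$. Its points are risky and distinct, and its level satisfies $\alpha_0^2<\psi(\epsilon+2\eta)$. A sign disagreement contributes at least $\psi(2\eta)$. By (6), each pair therefore has different signs on at most $d/25\le j/4$ earlier points.

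View the pairs as edges on the set of indices. We claim that some $2j$ of them form a forest.

- Suppose $\alpha_0^2<\psi(2\eta)$. Each pair has different means at its own point and equal means at all earlier points. Consider the earliest edge of a cycle. At that edge's point, it would be the only edge of the cycle whose endpoints have different means. This is impossible.
- Suppose $\alpha_0^2\ge\psi(2\eta)$. Each pair has different values of $g_\theta$ at its own point. By (6), it has different values at no more than one earlier point. Color the positions greedily with two colors, so that each position differs in color from this earlier one. Within the larger color class, the previous argument applies to the values of $g_\theta$.

From these $2j$ positions, take the first $j$ points and the last $j$ pairs. They have at most $j^2/4$ sign disagreements in total.

For any fixed $j$ distinct points and any fixed forest with $j$ edges, the number of disagreements is $\mathrm{Binomial}(j^2,1/2)$. By Hoeffding's inequality, it is at most $j^2/4$ with probability at most $e^{-j^2/8}\le e^{-5L'j}$. There are at most $e^{2L'j}(AT)^j\le e^{3L'j}$ choices. Hence $d^{\mathsf H}(0)\le d$ with probability greater than $3/4$.

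**Hiding the signs.** Write a risky reward as $X+\xi$, where $X\sim\mathcal N(g_\theta(z),\sigma^2/2)$ and $\xi\sim\mathcal N(\eta c_w(z),\sigma^2/2)$ are independent. Revealing both parts can only help the learner. The two laws of $X$ have squared distance $1-e^{-\epsilon^2/(4\sigma^2)}\le\delta$.

In the *reference experiment*, each $\xi$ instead uses a fresh uniform sign. The learner can simulate these values, so Lemma C.1 applies to that experiment.

Fix $\theta$, and stop the history at the $n$-th risky pull. Let $z_i$ and $\xi_i$ be the points and values of its risky pulls. Averaged over the key, its likelihood ratio to the reference experiment is
$$F(u)=\frac1W\sum_\kappa\prod_i\big(1+c_{(\theta,\kappa)}(z_i)\,u_i\big),\qquad u_i=\tanh(2\eta\xi_i/\sigma^2).$$
With reference probability at least $7/8$, all $|\xi_i|$ are at most $\eta+\sigma\sqrt{\log(16n)}$. On this event $|u_i|\le u_0$, for a deterministic $u_0\le1$ with $u_0^2\lesssim\delta\iota/d$. Since $n\le2N/\delta$, a small enough $c$ gives $nu_0^2\le L'/4$.

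Now fix $\theta$, at most $n$ risky points in distinct rounds, and values $u_i\in\{\pm u_0\}$. Over the random signs, $F(u)$ is an average of $W$ independent nonnegative variables. Each has mean one and second moment at most $e^{L'/4}$. The Chernoff method, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives
$$\mathbb P\big(F(u)<1/2\big)\le\exp\big(-We^{-L'/4}/8\big).$$
There are at most $e^{L'/2}(2A+1)^T$ such choices. Since $L'\ge C_0\iota/200$, with probability greater than $3/4$ all of them satisfy $F(u)\ge1/2$. As $F$ is multilinear, the inequality then holds whenever all $|u_i|\le u_0$.

Fix signs with this property and with $d^{\mathsf H}(0)\le d$. The likelihood bound holds simultaneously for all choices of points, so it applies to learners who know the signs.

**Regret.** Let $R_T^g$ be the regret measured by $g_\theta$. Lemma C.1 and the likelihood bound give
$$\mathbb E\min\{R_T^g,R_0\}\ge\frac12\Big(\frac{R_0}4-\frac{R_0}8\Big).$$
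Nonzero gaps of $g_\theta$ are at least $\epsilon/2$, and $2\eta\le\epsilon/6$. Hence $R_T\ge\frac23R_T^g$, and $\mathbb ER_T\gtrsim\epsilon N/\delta$.

With choice (i) and the largest admissible $N$, this is
$$\gtrsim\min\big\{dL'/\iota,\ T,\ \sqrt{ATL'/\iota}\big\}.$$
That suffices if $\Lambda\le dL'$. Otherwise $T>dL'$, and we may use choice (ii), with $N$ the largest power of two at most $c\min\{A,d\}L'/\iota$ and $\delta=8N/T$. Condition (3) holds, and the regret is
$$\gtrsim\sigma\sqrt{NT}\gtrsim\sqrt{\min\{A,d\}\Lambda L'/\iota}.$$
The larger of the two bounds is $\gtrsim\Phi_\infty(L')/\iota\asymp\Phi_\infty(L_*)/\iota$. ∎

### E.2 Proof of Theorem 5.2

For $P=\mathcal N(\mu,s^2)$ and $Q=\mathcal N(0,1)$,
$$1-H^2(P,Q)=\sqrt{\frac{2s}{1+s^2}}\;e^{-\mu^2/(4+4s^2)},\qquad 1+\chi^2(P\|Q)=\frac{e^{\mu^2/(2-s^2)}}{s\sqrt{2-s^2}},$$
where the second formula requires $s^2<2$. When $H^2$ is below a small absolute constant, both divergences are $\asymp\mu^2+(s-1)^2$. By affine invariance, $\chi^2\lesssim H^2$ for any two sufficiently close Gaussians. Also, the parameter set $[0,1]\times[T^{-2},1]$ can be partitioned into $J=O(T^6)$ boxes, each of squared Hellinger diameter at most $T^{-2}$.

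An *expert* is a list of $d$ boxes. It maintains a set $\mathcal V$, initially $\mathcal M$, and treats a point $z$ as follows.

1. If two models in $\mathcal V$ have squared distance greater than $1/T$ at $z$, it reads its next box. It keeps only the models whose parameters at $z$ lie in that box.
2. It predicts $M(z)$ for the first $M\in\mathcal V$ in a fixed ordering.

If $\mathcal V$ becomes empty, or a box is needed and none remains, the expert predicts $\mathcal N(0,1)$ from then on. Predictions are computed for every action, but the state is updated only for the action played. Let $\hat M_t$ be the uniform Bayes mixture of the $J^d$ experts.

Consider the run in which each box read is the one containing the parameters of $M^\star(z_t)$. It always retains $M^\star$. When it reads a box, the pair found in step 1 has total squared distance at most $T\cdot T^{-2}=1/T$ on the earlier reading points. These points thus form an eluder sequence at level $1/\sqrt T$, and at most $d$ boxes are read. On every history, this run therefore coincides with some expert.

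Its prediction, with density $\tilde m_t$, is determined before $r_t$ is drawn and is within squared distance $1/T$ of $M^\star(z_t)$. Hence
$$\mathbb E\prod_t\frac{m_t^\star(r_t)}{\tilde m_t(r_t)}\le\big(1+O(1/T)\big)^T=O(1).$$
With probability at least $1-1/T$, this product is $O(T)$. The mixture always satisfies $\prod_t\hat m_t(r_t)\ge J^{-d}\prod_t\tilde m_t(r_t)$. By Lemma B.3, with probability at least $1-2/T$,
$$\sum_te_t\le\tfrac d2\log J+O(\log T)=O(d\log T).$$

Use whichever of this estimator and the $L$-estimator has the smaller $\beta$, so that $\beta=\tilde O(L_*)$. Corollary 4.4, Theorem 4.3(d) applied to the halved rewards with $p=2$, and the bound $R_T\le T$ together give $\mathfrak R_{\mathrm G}=\tilde O(\Phi_\infty(L_*))$. ∎
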